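# Memorization by Fully Complex Multilayer Perceptrons: A Lower Bound at Every Depth

Claude

*Autonomous unpublished manuscript*

**We study how many neurons a fully complex multilayer perceptron (MLP) needs to fit arbitrary targets, to arbitrary accuracy, at $m$ given points of $\mathbb C^n$. Depth and weights are unrestricted. For the activation functions $\sin z$, $\sinh z$, $\tan z$, $\tanh z$, and $e^{1/z}$, we prove that Lebesgue-almost every set of $m$ inputs requires at least $c(\log m)^{1/4}$ neurons when $m$ is large, where $c>0$ depends only on $n$. The bound holds already for the task of conjugating one input coordinate. It is optimal up to the power of the logarithm, since $O(\log m)$ neurons suffice for every set of $m$ distinct inputs. The exceptional null set cannot be removed: for every $m$, two neurons suffice on a residual set of input configurations, and three suffice whenever the inputs have Gaussian rational coordinates. Finally, if one neuron may use an inverse circular or inverse hyperbolic function, five neurons suffice for every finite input set.**

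## 1 Introduction

Near an essential singularity, a holomorphic function takes every value, with at most one exception, infinitely often. Kim and Adalı (2003) suggested that this theorem of Picard could make an activation function such as $e^{1/z}$ unusually efficient, and they left the matter for further research. The same mechanism is available to $\sin z$ and $\tanh z$, which are built from an exponential with an essential singularity at infinity.

On open sets there is an immediate obstruction, since uniform limits of holomorphic functions are holomorphic. On a finite set, such as the signal constellation in Kim and Adalı's experiment, every function is the restriction of a polynomial. There the question is one of size. Can a fixed number of fully complex neurons fit any number of patterns?

For real inputs and periodic activation functions, the answer is yes (Yarotsky, 2021, 2023). In this letter, we show that for complex inputs it depends on the arithmetic of the input set. The answer is yes for configurations that are typical in the sense of Baire category, and two neurons are then enough. It is no for configurations that are typical in the sense of measure. Our main result is that $N$ neurons fit at most $2^{O(N^4)}$ random patterns, whatever the depth and the weights. To our knowledge, no finite bound was previously known at unrestricted depth.

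Section 2 reviews earlier work and fixes the model. Section 3 states three theorems, section 4 illustrates them, and section 5 lists what remains open. All proofs are in the appendix.

## 2 Complex-Valued MLPs

**2.1 Earlier Work.** Voigtlaender (2023) characterized universal complex activation functions under mild regularity assumptions. He also showed that the universality claimed by Kim and Adalı (2003) fails on the disc for shallow networks whose activation function has only isolated singularities. That argument says nothing about finite sets.

For real networks, memorization of generic data has been studied by Baum (1988), Madden and Thrampoulidis (2023), and Madden (2024), among others. The necessary conditions in the last two papers count parameters and concern exact interpolation. Parameter counting extends to limits of networks when the activation functions are definable in an o-minimal structure (compare Sontag, 1997), and Khovanskii's theory gives related explicit bounds (Karpinski & Macintyre, 1997). Neither approach applies directly to a periodic function with unbounded argument.

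The closest work is that of Yarotsky (2023). He proves that fixed-size networks with only one layer of exponential-type neurons cannot fit arbitrary finite data, because their values on arithmetic progressions satisfy polynomial identities. He also proves that a second layer of sines removes the obstruction for real inputs. For discrete targets, Bovdi and Pál (2026) show that a single complex neuron with a sufficiently oscillatory, nonholomorphic activation function realizes every labeling of a finite set.

**2.2 Fully Complex Activation Functions.** The ten functions considered by Kim and Adalı fall into two groups:

- *Single-valued functions:* $\sin z$, $\sinh z$, $\tan z$, $\tanh z$, and $e^{1/z}$.
- *Inverse functions:* the principal branches of $\arcsin z$, $\arccos z$, $\arctan z$, $\operatorname{arcsinh}z$, and $\operatorname{arctanh}z$.

**Definition 1.** *Network. The neurons are ordered. Each applies an activation function to a complex affine function of the input $z\in\mathbb C^n$ and of the earlier neurons. The output is a complex affine function of the input and of all neurons.*

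This includes MLPs of every depth, with or without skip connections. A network must be defined at the given inputs, but it may have singularities arbitrarily close to them.

## 3 Memorization by Fully Complex MLP

**3.1 Background.** A *configuration* is a tuple $Z\in(\mathbb C^n)^m$ of distinct inputs. We also regard it as a set.

**Definition 2.** *Memorization. For a given collection of activation functions, let $V_N(Z)\subseteq\mathbb C^m$ be the closure of the set of vectors $(f(z))_{z\in Z}$, where $f$ ranges over networks with at most $N$ neurons. We say that $N$ neurons memorize $Z$ if $V_N(Z)=\mathbb C^m$.*

Thus $y\in V_N(Z)$ means that the training error for the targets $y$ has infimum zero.

Suppose that only inverse functions are used. The set of output vectors is then definable in an o-minimal structure, so taking its closure does not increase its dimension. Memorization therefore requires at least $m$ complex weights, and hence $\Omega(\sqrt m)$ neurons for fixed $n$. For the single-valued functions, the closure can have much larger dimension than the parameter space.

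**3.2 Classification of Input Sets.** We distinguish three kinds of configuration:

- *Random:* outside a Lebesgue null set. This covers inputs drawn from any joint distribution with a density.
- *Baire-typical:* in a residual set, that is, a set containing a countable intersection of dense open sets.
- *Rational:* with all coordinates in $\mathbb Q(i)$.

**3.3 Bounds on the Number of Neurons.** The first theorem is the main result.

**Theorem 1.** *For every $n$ there is a constant $C$ with the following property. Allow all five single-valued activation functions, and let $N\ge1$ and $m\ge 2^{CN^4}$. Then, for almost every $Z\in(\mathbb C^n)^m$, the set $V_N(Z)$ has measure zero and does not contain $(\bar z_1)_{z\in Z}$, where $z_1$ is the first coordinate of $z$.*

The proof applies to every formula built from arithmetic operations and the complex exponential. In particular, it covers the product units of Kim and Adalı (2003, equation 3.3) if each multiplication counts as a neuron.

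The idea is to follow a sequence of networks whose weights may diverge. A rapidly varying exponential is usually very large or very small, and its phase then cannot affect a bounded output continuously. The exception is a *resonance*, where a product of such exponentials is balanced in modulus by a constant. A Diophantine argument shows that few random inputs can resonate at once. Khovanskii's bound then selects many inputs at which the network degenerates in the same way. At those inputs, the limiting outputs are values of holomorphic functions that depend on few parameters.

The next theorem shows how far theorem 1 could be improved.

**Theorem 2.** *Fix any one of the five single-valued activation functions, and let $m\ge2$.*

*(a) Two neurons memorize every configuration in a residual subset of $(\mathbb C^n)^m$.*

*(b) Three neurons memorize every rational configuration.*

*(c) Every configuration is memorized by $3\lceil2\log_2m\rceil+3$ neurons.*

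For random inputs and large $m$, the necessary number of neurons therefore lies between $c(\log m)^{1/4}$ and $6\log_2m+6$. Part (a) shows that theorem 1 fails if "almost every" is replaced by the usual assumptions of general position. Even algebraic independence of all the real coordinates is insufficient, since that condition is residual.

Branch cuts must also be excluded from theorem 1.

**Theorem 3.** *Fix one single-valued function and one inverse function. Four neurons of the first kind and one of the second memorize every finite configuration.*

Theorem 3 is an easy complex counterpart of Yarotsky's (2021) construction with $\sin$ and $\arcsin$. We take from that paper the use of Kronecker's theorem to store the targets, both here and in theorem 2(b, c).

## 4 Examples

**4.1 Signal Constellations.** After scaling, the symbols of a square quadrature amplitude modulation alphabet lie in $\mathbb Z[i]$. By theorem 2(b), three $\tanh z$ neurons approximate any function of $n$ consecutive symbols, whatever the size of the alphabet. Now perturb the $m$ input vectors by independent Gaussian noise of any positive variance. By theorem 1, for large $m$ the perturbed set almost surely requires $c(\log m)^{1/4}$ neurons, even if the weights are chosen after the noise is observed.

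**4.2 A Simple Example.** For $z=x+iy\in\{\pm1\pm i\}$,

$$u(z)=e^{2\pi(2-i)z}=e^{2\pi(2x+y)} \tag{4.1}$$

takes the four real values $e^{\pm2\pi},e^{\pm6\pi}$. They are linearly independent over $\mathbb Q$, so the functions $R(e^{itu}+e^{it'u})$, with $R,t,t'$ real, approximate any four targets. Here $|e^{itu}|=1$ at every input, however large $t$ is. Such simultaneous resonance is what fails on a large random set. These examples concern existence only, and the weights may be very large.

## 5 Summary

With single-valued activation functions, a fixed number of neurons memorizes Baire-typical and rational inputs. Random inputs in a fixed dimension need $(\log m)^{\Theta(1)}$ neurons, unless a neuron with a branch cut is added.

We have not closed the gap between the exponents $1/4$ and $1$. Also, theorem 1 shows that the best training error is positive but does not estimate it.

## Appendix

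**A.1 Notation and Quoted Results.** We work in an ultrapower ${}^*\mathbb R$ of $\mathbb R$ and put ${}^*\mathbb C={}^*\mathbb R[i]$. Ordinary numbers are called *standard*, and $\operatorname{st}$ denotes the standard part of a finite number. We write $x\approx y$ if $x-y$ is infinitesimal, $x\lesssim y$ if $|x|\le C|y|$ for some standard $C$, and $x\asymp y$ if $x\lesssim y\lesssim x$. By *overspill*, an internal property that holds for all $\zeta\approx z$ holds on a ball of standard radius about $z$.

**Definition 3.** *Levels (after Rosenlicht, 1987). Let $\exp_l$ and $\log_l$ be the $l$-fold iterates. For infinite $y$, put*

$$\mathcal O(y)=\{x:\ |x|\le\exp_l(1+\log_l|y|)\text{ for some standard }l\}.$$

*For finite $y$, let $\mathcal O(y)$ consist of the finite numbers. Write $x\preceq y$ if $x\in\mathcal O(y)$. Two numbers have the same level if each is $\preceq$ the other.*

The relation $\preceq$ is a total preorder. Each $\mathcal O(y)$ is a ring, with maximal ideal $\mathfrak m(y)=\{0\}\cup\{x:1/x\notin\mathcal O(y)\}$. For positive infinite $x,y$, we have $x\preceq y$ if and only if $e^x\preceq e^y$, and we have $e^x\notin\mathcal O(x)$. These notations apply to vectors through their norms.

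Let $\mathcal R_0$ be the real field with $\exp$ and $\sin$ restricted to $[-\pi,\pi]$. Let $\mathcal R_1$ be its expansion by the full real exponential. Both structures are o-minimal and have definable choice and countable languages. Moreover, $\mathcal R_0$ is polynomially bounded, with field of exponents $\mathbb Q$ (van den Dries & Miller, 1996). The complex exponential is $\mathcal R_0$-definable on each disc of integer radius and $\mathcal R_1$-definable on the strip $|\operatorname{Im}\zeta|\le\pi$. Rank and independence refer to definable closure in $\mathcal R_0$.

We use basic o-minimality (van den Dries, 1998) and four further results.

**(Q1)** *Valuation inequality* (Wilkie, 1996; in this form, van den Dries, 1997). Let $K\subseteq K'$ be $\mathcal R_0$-definably closed subfields of ${}^*\mathbb R$ of finite rank. Let $\operatorname{st}K$ be the field of standard parts of the finite elements of $K$. Let $\Gamma_K$ be the group $K^\times$ modulo $\asymp$. Then

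$$\operatorname{rk}(K'/K)\ge\operatorname{rk}(\operatorname{st}K'/\operatorname{st}K)+\dim_{\mathbb Q}(\Gamma_{K'}/\Gamma_K).$$

**(Q2)** *Tube volumes* (Yomdin & Comte, 2004). Fix a ball and an o-minimally definable family of nowhere dense sets. The $\delta$-neighborhood of each member meets the ball in volume $O(\delta)$, uniformly over the family.

**(Q3)** *Khovanskii's bound* (Khovanskii, 1991; Gabrielov & Vorobjov, 2004). Consider a system of at most $l$ equations and strict inequalities in $\mathbb R^l$. Suppose each is polynomial, of degree at most $l$, in the coordinates, their exponentials, and the sines and cosines of coordinates confined to $(-1,1)$. Then the solution set has at most $2^{O(l^2)}$ connected components.

**(Q4)** *Growth of multivalent functions* (a consequence of Cartwright's theorem; Hayman, 1994, chapter 2). If $f$ is holomorphic on the unit disc and takes no value more than $l$ times, then $\max_{|\zeta|\le2/3}|f|\le C_l\max_{|\zeta|\le1/3}|f|$.

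**A.2 The Exceptional Null Set.** Call $Z$ *Diophantine* if the following holds. For every $l\ge0$ and every family $(X_\nu)_{\nu\in\mathbb R^l}$ of nowhere dense subsets of $(\mathbb C^n)^m$ that is $\mathcal R_1$-definable without parameters, there is $c>0$ with

$$\operatorname{dist}(Z,X_\nu)\ge c(1+|\nu|)^{-l-1}\qquad(\nu\in\mathbb Z^l). \tag{A.1}$$

There are countably many such families, and each $\overline{X_\nu}$ is null. By (Q2) and the Borel–Cantelli lemma, almost every $Z$ is Diophantine. We fix such a $Z$ until theorem 1 is proved.

Given $\theta\in{}^*\mathbb R^p$, let $K$ be its $\mathcal R_0$-definable closure. A standard point of $\mathbb C^n$ is *generic* if its $2n$ real coordinates are independent over $\operatorname{st}K$. Generic points are dense, since $K$ is countable.

Let $\mathcal O$ be one of the rings in definition 3, with maximal ideal $\mathfrak m$. An object is *$\mathcal O$-definable* if it is $\mathcal R_1$-definable from $\theta$ and hyperintegers in $\mathcal O$. A point is *$\mathcal O$-regular* if its distance from each nowhere dense $\mathcal O$-definable set lies outside $\mathfrak m$.

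**Lemma 1.** *At most $p$ points of $Z$ are not generic, and at most $p$ are not $\mathcal O$-regular. Let $\varphi$ be a real $\mathcal O$-definable function with $|\varphi|\le A$, whose domain contains an $\mathcal O$-regular point $z$. Then $\varphi$ is $C^1$ near $z$, and its gradient at $z$ lies in $A\mathcal O$.*

*Proof.* By equation A.1 with $l=0$, the coordinates of $Z$ have rank $2nm$. By (Q1), $\operatorname{st}K$ has rank at most $p$. Each nongeneric point lowers the rank of $Z$ over $\operatorname{st}K$ by at least one, which proves the first claim.

Suppose that $p+1$ points of $Z$ lie at distances in $\mathfrak m$ from nowhere dense sets $S_i(\theta,\nu)$, where $\nu$ is a vector of hyperintegers in $\mathcal O$. We may assume that all members of the families $S_i$ are nowhere dense. Let $X_\nu$ consist of the configurations whose corresponding entries lie in $S_i(\theta',\nu)$ for some common $\theta'$. Its dimension is at most $2nm-(p+1)+p$, so it is nowhere dense. But $\operatorname{dist}(Z,X_\nu)\in\mathfrak m$, contrary to the transfer of equation A.1.

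Finally, cell decomposition and regularity give a closed ball about $z$, of radius $\rho\notin\mathfrak m$, on which $\varphi$ is $C^2$ and each pure second derivative has constant sign. So $\varphi$ is convex or concave along each coordinate diameter. Its partial derivatives at $z$ are therefore at most $2A/\rho$ in modulus. ∎

**A.3 Programs and Frames.** A *program* of length $s$ is a sequence of $s$ nodes followed by an affine output. Each node has the form $GG'$, $1/G$, or $\exp G$, where $G,G'$ are affine in the input $\zeta$ and the earlier nodes. A network with $N$ single-valued neurons is a program of length at most $s=2N$.

Let $y\in V_N(Z)$. There are finitely many sequences of node types. An approximating sequence of networks therefore gives one program, with coefficients in ${}^*\mathbb C$, that is defined on $Z$ and has output $\approx y_z$ at each $z\in Z$. We fix this program and rewrite it so that its rapidly varying exponents become independent variables.

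**Definition 4.** *Frame.* A frame for an initial segment of the program consists of a set $P\subseteq Z$, variables $\eta_1,\dots,\eta_r$, functions $H_1,\dots,H_r$, positive infinite numbers $\Lambda_1,\dots,\Lambda_r$, and a rewriting of the nodes as functions of $(\zeta,\eta)$.

Products and reciprocals are unchanged. Suppose that $\eta_1,\dots,\eta_j$ have been introduced before a node $\exp G$. The frame specifies $q\in\mathbb Q^j$ and $c\in{}^*\mathbb C$. With $H_q=\sum_kq_kH_k$, the node is replaced by one of

$$e^{c+q\cdot\eta}\,e^{R},\qquad R=G-H_q-c, \tag{A.2}$$

$$e^{c+q\cdot\eta+\eta_{j+1}},\qquad H_{j+1}=G-H_q-c. \tag{A.3}$$

We call $R$ a *remainder*. The function $H_k$ depends only on $\zeta,\eta_1,\dots,\eta_{k-1}$, and the successive substitutions $\eta_k=H_k$ recover the original program. At an input $z$, they give a vector $\eta(z)$. Put $\xi(z)=\operatorname{Re}\eta(z)$.

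Let $D=(D_\zeta,D_\eta)$ be the gradient in the independent variables, and let $\partial_k=\partial/\partial\eta_k$. For nonzero $\alpha\in\mathbb Q^r$, put $\Lambda_\alpha=\max\{\Lambda_k:\alpha_k\ne0\}$. We require the following for all $z\in P$.

- **(F1)** At $(z,\eta(z))$, all remainders are finite and $H_k\preceq\Lambda_k$ for all $k$.
- **(F2)** At $(z,\eta(z))$, we have $\Lambda_\alpha\preceq DH_\alpha$ for all nonzero $\alpha\in\mathbb Q^r$.
- **(F3)** All remainders have modulus less than $1$ at $(\zeta,\xi(z))$ for every standard $\zeta$ in some standard ball $B$, the same ball for all $z$.

Given a frame, let $\theta$ list the $\Lambda_k$ and the real and imaginary parts of the program coefficients, the constants $c$, and the constants $e^c$. Its length is $p=O(s^2)$, since $n$ is fixed. Call $z\in P$ *regular* if it is generic and $\mathcal O(\log\Lambda_k)$-regular for every $k$. By lemma 1, at most $(s+1)p$ points are not regular.

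Let $L$ be a common denominator of the vectors $q$, and put $Y_k=e^{\eta_k/L}$. The nodes have period $2\pi iL$ in each $\eta_k$, so they are functions of $(\zeta,Y)$. Consider the open set where they are defined and the remainders have modulus less than a given standard integer. On that set they are holomorphic and $\mathcal R_0$-definable from $\theta$. By the chain rule, their first partial derivatives are polynomials over $K[i]$, of degree at most $2s$, in $\zeta$ and the nodes.

**A.4 Leading Terms.** Fix a frame, a generic $z\in P$, and $0\le j\le r$. In this subsection, $\eta$ and $\xi=\xi(z)$ are truncated to their first $j$ coordinates. A *$j$-function* is a polynomial over $K[i]$ in $\zeta$ and the nodes that precede the introduction of $\eta_{j+1}$, or a quotient of two such polynomials. For $j=r$, all nodes of the frame are allowed.

Throughout this subsection we assume that $\xi$ is *nonresonant*:

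$$\beta\cdot\xi+\log c\ \text{ is infinite for all }\beta\in\mathbb Q^j\setminus\{0\}\text{ and }c\in K_{>0}. \tag{A.4}$$

**Lemma 2.** *Let $\zeta_0$ be generic, and let $K'$ be the $\mathcal R_0$-definable closure of $K$, $\zeta_0$, and the numbers $e^{\xi_k/L}$.*

*(a) Each nonzero element of $K'$ is $\asymp ce^{\beta\cdot\xi}$ for some $c\in K_{>0}$ and $\beta\in\mathbb Q^j$. Also, $\operatorname{st}K'$ is the definable closure of $\operatorname{st}K$ and $\zeta_0$.*

*(b) Suppose a condition on $(\zeta,e^{\xi'/L})$ is $\mathcal R_0$-definable from $\theta$ and holds for $(\zeta,\xi')=(\zeta_0,\xi)$. Then it holds whenever $\zeta\approx\zeta_0$ and $\xi'-\xi$ is finite.*

*Proof.* Adjoining any point described in (b) to $K$ raises the residue rank by at least $2n$ and the dimension of the value group by at least $j$. It raises the rank by at most $2n+j$. By (Q1), equality holds in all three bounds. This gives (a).

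It also shows that no such point lies on the boundary of a set definable over $K$ in $\mathcal R_0$. The points in question form a convex set in the coordinates $(\zeta,e^{\xi'/L})$, so (b) follows. ∎

Let $\mathcal T=\{\eta:\operatorname{Re}\eta-\xi\text{ is finite}\}$.

**Lemma 3.** *Every nonzero $j$-function has the form*

$$f(\zeta,\eta)=ce^{\beta\cdot\eta}u(\zeta,\eta),\qquad u(\zeta,\eta)\approx F(\operatorname{st}\zeta)\qquad(\operatorname{st}\zeta\in\Omega,\ \eta\in\mathcal T). \tag{A.5}$$

*Here $c\in K_{>0}$, $\beta\in\mathbb Q^j$, and $\Omega\subseteq\mathbb C^n$ is a connected open set containing all generic points. The function $F$ is a standard holomorphic function on $\Omega$ that vanishes at no generic point. One set $\Omega$ serves for all polynomial $j$-functions.*

*Proof.* We use induction on the nodes, starting with $\Omega=\mathbb C^n$. Assume that the nodes treated so far are defined for $\operatorname{st}\zeta\in\Omega$ and $\eta\in\mathcal T$. Assume also that their remainders have a standard bound when $\operatorname{st}\zeta$ ranges over a compact subset of $\Omega$. Let $f$ be a polynomial in $\zeta$ and these nodes, not identically zero, and let $\zeta_0$ be generic.

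Apply lemma 2 to

$$\mu(\zeta,\xi')=\max_{\operatorname{Re}\eta=\xi'}|f(\zeta,\eta)|.$$

If $\mu(\zeta_0,\xi)=0$, then part (b) and the identity theorem give $f\equiv0$. Hence there are $c$, $\beta$, and a standard $C$ such that

$$C^{-1}\le\mu(\zeta,\xi')/(ce^{\beta\cdot\xi'})\le C$$

whenever $\zeta\approx\zeta_0$ and $\xi'-\xi$ is finite.

Put $u=f/(ce^{\beta\cdot\eta})$. Cauchy's estimate on polydiscs of arbitrarily large standard radius gives $D_\eta u(\zeta_0,\eta)\approx0$ on $\mathcal T$. Since $|u|$ is periodic, $u(\zeta_0,\eta)\asymp1$ on $\mathcal T$. A period in $\eta_k$ multiplies $u$ by the standard number $e^{-2\pi iL\beta_k}$, which must therefore equal $1$. So $u$ is periodic, and $\operatorname{st}u(\zeta_0,\eta)$ is a nonzero constant on $\mathcal T$.

For fixed $\eta$, overspill bounds $u(\cdot,\eta)$ on a standard ball about $\zeta_0$. Within any ball relatively compact in $\Omega$, its restriction to a complex line is definable. That restriction is thus constant or of standard finite valence. Applying (Q4) along chains of balls shows that $u(\cdot,\eta)$ is finite on compact subsets of $\Omega$. Its standard part is therefore holomorphic.

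Repeat the argument at another generic point, obtaining $c_1,\beta_1$. The finiteness just proved, used in both directions, gives $c_1e^{\beta_1\cdot\xi}\asymp ce^{\beta\cdot\xi}$. By equation A.4, $\beta_1=\beta$ and $c_1\asymp c$. Thus $\operatorname{st}u$ is nonzero and independent of $\eta$ at every generic point. By density, it is independent of $\eta$ throughout $\Omega$. This proves equation A.5 for $f$.

It remains to pass to the next node. Products and nodes of the form A.3 cause no difficulty. For a reciprocal, remove from $\Omega$ the zero set of the function $F$ belonging to the denominator. What remains is connected and contains all generic points. Quotients of polynomials are treated in the same way.

A new nonzero remainder has the form A.5, with $ce^{\beta\cdot\xi}$ finite by (F1). Either $\beta=0$ and $c$ is finite, or $ce^{\beta\cdot\eta}$ is infinitesimal on $\mathcal T$. In both cases the required bound follows. ∎

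We call $\beta$ the *exponent* of $f$. It is unique by equation A.4, and exponents add under multiplication. A $j$-function has the same order of magnitude at all points $(\zeta,\eta)$ with $\zeta$ generic and $\eta\in\mathcal T$. At these points we have two further facts.

- **(E1)** $Df\lesssim f$ and $D_\eta f/f\approx\beta$. If $f$ is finite, then $D_\eta f\approx0$.
- **(E2)** If $w\in\mathbb Q^j$ and $\partial_wf=\sum_kw_k\partial_kf$ is nonzero, then its exponent $\gamma$ satisfies $\gamma\cdot w\ne0$.

The first follows from Cauchy's estimate for $u$ and equation A.4. For the second, suppose $\gamma\cdot w=0$. Then $\partial_wf$ is constant, up to a factor $\approx1$, along $t\mapsto\eta+itw$. But its integral over a period is zero.

**A.5 Regular Points Do Not Resonate.** The next lemma is where the Diophantine condition is used.

**Lemma 4.** *Let $z\in P$ be regular, let $\alpha\in\mathbb Q^r$ be nonzero, and let $c\in{}^*\mathbb R$ be $\mathcal R_1$-definable from $\theta$. Then*

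$$\Lambda_\alpha\preceq\alpha\cdot\xi(z)-c.$$

*In particular, $\xi(z)$ is nonresonant.*

*Proof.* We use induction on the largest index $j$ with $\alpha_j\ne0$. By the induction hypothesis, section A.4 applies to $(j-1)$-functions, and these include $H_1,\dots,H_j$. We evaluate at $(z,\eta(z))$ unless stated otherwise. For $(j-1)$-functions we also have:

- **(E3)** If $f\preceq\Lambda_k$ and the exponent of $f$ has nonzero $k$th coordinate, then $f\in\mathfrak m(\Lambda_k)$.

Indeed, the induction hypothesis gives $\Lambda_k\preceq\log|f|$, so one of $f$ and $1/f$ lies outside $\mathcal O(\Lambda_k)$.

*Step 1: Total derivatives.* Define recursively

$$\nabla f=D_\zeta f+\sum_l\partial_lf\,\nabla H_l. \tag{A.6}$$

We claim that, for $k\le j$ and every $(j-1)$-function $f$,

$$\nabla H_k\preceq\Lambda_k,\qquad Df\lesssim\nabla f. \tag{A.7}$$

For the first claim, use induction on $k$. We have $DH_k\lesssim H_k\preceq\Lambda_k$. Hence the terms of equation A.6 with $\Lambda_l\preceq\Lambda_k$ lie in $\mathcal O(\Lambda_k)$. In every other term, $\partial_lH_k\in\mathfrak m(\Lambda_l)$ by (E2) and (E3), so the term is infinitesimal.

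For the second claim, use induction on the least $i$ such that $f$ is an $i$-function. We may assume $Df\ne0$. Let $E$ be a partial derivative of $f$ of largest modulus, and let $\beta$ be its exponent.

If $\beta=0$, then (E2) and (E3) give $\partial_lf/E\in\mathfrak m(\Lambda_l)$ for all $l$. So $E$ is a component of $D_\zeta f$ and $\nabla f/E\approx D_\zeta f/E$, as required.

If $\beta\ne0$, choose $k$ with $\beta_k\ne0$ and $\Lambda_k=\Lambda_\beta$. By (E1), $\partial_kE\asymp E$. Since $\partial_kE$ is a partial derivative of $\partial_kf$, (E1) also gives $\partial_kf\asymp E$. Thus $E'=\partial_kf/\beta_k$ has exponent $\beta$. For each $l$,

$$\partial_lf-\beta_lE'=\partial_wf,\qquad w=e_l-(\beta_l/\beta_k)e_k,\qquad\beta\cdot w=0.$$

By (E2), the finite function $\partial_wf/E'$ is zero or has an exponent $\gamma$ with $\gamma\cdot w\ne0$. In the latter case, either $\gamma_l\ne0$, or both $\gamma_k\ne0$ and $\beta_l\ne0$, so that $\Lambda_l\le\Lambda_k$. In all cases, (E3) gives $\partial_wf/E'\in\mathfrak m(\Lambda_l)$. Therefore

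$$\nabla f/E'\approx D_\zeta f/E'+\nabla H_\beta.$$

The first term on the right is finite. The second is infinite, by (F2) and the inner induction, since $H_\beta$ is an $(i-1)$-function. This proves equation A.7.

*Step 2: Consequences of a resonance.* Suppose that the lemma fails for $\alpha$ and $c$. Let $E$ now be a largest partial derivative of $H_\alpha$. By (F1), (F2), and (E1), it has the level of $\Lambda_\alpha$. Since $\alpha\cdot\xi(z)=\operatorname{Re}H_\alpha$, we obtain

$$|\operatorname{Re}H_\alpha-c|\le|E|^{1/2}.$$

Put $\mathcal O=\mathcal O(\log\Lambda_\alpha)$, with maximal ideal $\mathfrak m$. Call an index $k<j$ *low* if $\Lambda_k\in\mathcal O$, and *high* otherwise. Since $\log|E|\in\mathcal O$, the induction hypothesis shows that the exponent of $E$ vanishes at all high indices.

We can now choose a rational $a>0$, hyperintegers $\nu_k\in\mathcal O$, and positive bounds $\varepsilon\in\mathfrak m$, $M\in\mathcal O$, and $A_l\in\mathcal O(\Lambda_l)$ with $A_l\ge\Lambda_l$, such that the following hold.

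1. The function $\varphi=(\operatorname{Re}H_\alpha-c)/|E|$ satisfies $|\varphi|\le\varepsilon$, and $|\nabla H_\alpha|\ge a|E|>0$.
2. For all $l<j$, both $|\operatorname{Re}\eta_l|$ and $|\nabla H_l|$ are at most $A_l$.
3. For low $k$, we have $Y_k=\exp(H_k/L-2\pi i\nu_k)$ and $|\operatorname{Im}H_k/L-2\pi\nu_k|\le\pi$.
4. The vectors $DH_\alpha/E$, $DE/E$, and $DH_k$ for low $k$ have norm at most $M$. For high $l$, their $\eta_l$-components have modulus at most $A_l^{-2}$.

Items 1 to 3 follow from the last display, equation A.7, and (F1). Item 4 follows from (E1) to (E3). The bounds can be taken to be powers of numbers $\exp_t(\log_tx\pm1)$, where $t$ is standard and $x$ is some $\Lambda_l$ or $\log\Lambda_\alpha$. They are then $\mathcal R_1$-definable from $\theta$.

*Step 3: Differentiation along a definable section.* Add to items 1 to 4 the requirement that the nodes involved be defined and their remainders be less in modulus than a suitable standard integer. These conditions describe an $\mathcal O$-definable set of pairs $(\zeta,Y)$ whose projection contains $z$. Choose an $\mathcal O$-definable section $\zeta\mapsto Y(\zeta)$. Its value at $z$ may differ from the original value of $Y$, but from now on we use only items 1 to 4.

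The point $z$ is $\mathcal O$-regular. Apply lemma 1 to $\log|Y_l|$ and to the real and imaginary parts of $Y_l/|Y_l|$. The section is $C^1$ near $z$, and the coefficients of $d\eta_l=L\,dY_l/Y_l$ at $z$ lie in $A_l\mathcal O$.

For high $l$, we have $A_l^{-1}\in\mathfrak m$. By item 4, the high indices therefore contribute only elements of $\mathfrak m$ to $dH_\alpha/E$, to $dE/E$, and to $dH_k$ for low $k$. By item 2, the same is true of their contributions in equation A.6.

Item 3 gives $d\eta_k=dH_k$ for low $k$. Induction over the low indices now yields, modulo $\mathfrak m$,

$$d\eta_k\equiv\nabla H_k\cdot d\zeta,\qquad dH_\alpha/E\equiv(\nabla H_\alpha/E)\cdot d\zeta.$$

Also, $dE/E$ has coefficients in $\mathcal O$. Hence

$$d\varphi=\frac{\operatorname{Re}dH_\alpha}{|E|}-\varphi\operatorname{Re}\frac{dE}{E}\equiv\frac{\operatorname{Re}(\nabla H_\alpha\cdot d\zeta)}{|E|}.$$

The last form has norm at least $a$, because $d\zeta$ ranges over all complex directions. But lemma 1 and item 1 place the coefficients of $d\varphi$ in $\varepsilon\mathcal O\subseteq\mathfrak m$. This is a contradiction. ∎

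**A.6 Counting Nearly Constant Values.** Fix a frame and a generic point $\zeta_*$ in the ball $B$ of (F3). By lemmas 3 and 4, all nodes are defined at $(\zeta_*,\xi(z))$ when $z$ is regular.

**Lemma 5.** *Let $Q$ be a vector of quotients of polynomials of degree at most $2s$ in $\zeta$ and the nodes, with a common denominator. Let $A\in{}^*\mathbb R$ be positive. Consider the regular points $z\in P$ such that $Q$ is defined and $|D_\eta Q|<A$ at $(\zeta_*,\xi(z))$. They can be divided into at most $2^{O(s^2)}$ classes so that, within each class,*

$$Q(\zeta_*,\xi(z))-Q(\zeta_*,\xi(z'))\lesssim A.$$

*Proof.* Let $W$ be the set of real vectors $\xi$ such that, at $(\zeta_*,\xi)$, the nodes and $Q$ are defined, all remainders have modulus less than $1$, and $|D_\eta Q|<A$. It contains the vectors $\xi(z)$ in question.

Introduce variables for the real and imaginary parts of the nodes. At real $\eta=\xi$, an exponential node equals $e^ce^a(\cos b+i\sin b)$, where $a,b$ are affine in these variables and $\xi$, and $|b|<1$. Add $a,b$ as variables too. After denominators are cleared, the gradient condition is one polynomial inequality of degree $O(s)$. Thus $W$ is the projection of a set to which (Q3) applies with $l=O(s)$. It has at most $2^{O(s^2)}$ components, whatever the rational vectors $q$ may be. We classify the points $z$ by component.

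In the coordinates $Y=e^{\xi/L}$, both $W$ and $Q$ are $\mathcal R_0$-definable with parameters. Two points in one component are joined by a definable, piecewise $C^1$ path in the positive orthant. Along it,

$$|dQ|/A\le L\sum_k|dY_k|/Y_k. \tag{A.8}$$

Suppose that the increment of $Q/A$ along the path is infinite. By transfer, for every real $t$, the same defining formulas with suitable real parameters give a path that satisfies equation A.8 and has increment at least $t$. Choose these parameters definably in $t$.

By polynomial boundedness, the coordinates of the path lie between $t^{-C}$ and $t^C$ for large $t$. By o-minimality, they have a bounded number of monotone pieces. Equation A.8 then bounds the increment by $O(\log t)$, a contradiction. ∎

**Proof of Theorem 1.** Start with the empty frame and $P=Z$, and extend the frame one node at a time. Products and reciprocals require no change to $P$. At a node $\exp G$, discard the points that are not regular and choose a generic $\zeta_*\in B$. Section A.4 then applies at every remaining $z$, with $j=r$. In particular, orders of magnitude at $(z,\eta(z))$ and at $(\zeta_*,\xi(z))$ agree.

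*Step 1: A common level.* For each $z\in P$, choose $q(z)\in\mathbb Q^r$ to minimize the level of $D(G-H_{q(z)})$. A minimum exists. Indeed, as $\mathcal O$ varies, the rational combinations of $G,H_1,\dots,H_r$ with gradient in $\mathcal O$ form a chain of subspaces of a finite-dimensional space.

Suppose that this minimal gradient is infinite. Its norm is $\asymp ce^{\beta\cdot\xi(z)}$ with $c\in K_{>0}$. If $\beta\ne0$ and $\log c\preceq\Lambda_\beta$, then (F1) and lemma 4 show that it has the level of $e^{\Lambda_\beta}$. Otherwise it has the level of $c$.

Infinite elements of $K$ of distinct levels are independent in $\Gamma_K$, so by (Q1) there are at most $p$ such levels. Thus at most $p+r+1$ minimal levels occur. Keep the points with the most frequent one, and let $\mathcal O$ be its ring.

*Step 2: A common rational vector.* Among the vectors $(1,-q(z))$, $z\in P$, choose a basis of their rational span. Let $f_1,\dots,f_d$ be the corresponding functions $G-H_q$. If $Df_1\in\mathcal O$ at half or more of the points, keep those points and stop. This always happens if $d=1$.

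Otherwise, keep the points where $Df_1\notin\mathcal O$. At each of them, select a largest partial derivative $\partial f_{i_0}$ among those of $f_1,\dots,f_d$. It lies outside $\mathcal O$. At the cost of a factor $(n+s)(s+1)$ in $|P|$, the direction $\partial$ and the index $i_0$ are the same at all points.

The vector $Q=(\partial f_i/\partial f_{i_0})_i$ is finite, so $D_\eta Q\approx0$ by (E1). Since $P$ is finite, lemma 5 applies with an infinitesimal $A$. Keep its largest class. On this class, $Q(\zeta_*,\xi(z))$ has a common standard part $\kappa$, with $\kappa_{i_0}=1$.

For a remaining point $z$, let $b\in\mathbb Q^d$ be the coordinates of $(1,-q(z))$ in the chosen basis. Then $\sum_i b_i\partial f_i\in\mathcal O$. Dividing by $\partial f_{i_0}$ gives $\sum_ib_i\kappa_i=0$, so the dimension of the span has dropped.

After at most $s+1$ rounds, we have one function $f=G-H_q$ with $Df\in\mathcal O$ at all remaining points. The size of $P$ has been divided by at most $2^{O(s^3)}$.

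*Step 3: A common constant.* Apply lemma 5 to $f$ with some $A\in\mathcal O$. If $\mathcal O$ is the ring of finite numbers, then $D_\eta f\approx0$ by (E2) and equation A.4, and we take $A$ infinitesimal. On the largest class there is a common $c$ with

$$f(\zeta_*,\xi(z))-c\lesssim A.$$

Join $\zeta_*$ to $z$ by a polygonal path in the set $\Omega$ of lemma 3. Then change $\operatorname{Im}\eta$ by at most one period in each coordinate. Along this route $Df\in\mathcal O$, by equation A.5. Integration gives $f(z,\eta(z))-c\in\mathcal O$.

If $\mathcal O$ is the ring of finite numbers, use equation A.2 with $R=f-c$. Conditions (F1) and (F2) hold. Since $R(\zeta_*,\xi(z))\approx0$ and $DR$ is finite nearby, (F3) holds on a smaller ball about $\zeta_*$.

Otherwise, use equation A.3 and choose $\Lambda_{r+1}$ with $\mathcal O(\Lambda_{r+1})=\mathcal O$. Only (F2) needs checking, for $\alpha=(\alpha',\alpha_{r+1})$ with $\alpha_{r+1}\ne0$. Minimality in step 1 gives $\Lambda_{r+1}\preceq DH_\alpha$. If $\Lambda_{\alpha'}$ has a strictly higher level, then $DH_{\alpha'}$ dominates $DH_{r+1}$, and the old condition (F2) applies.

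*Step 4: Conclusion.* Each node removes at most $(s+1)p$ points and then divides $|P|$ by at most $2^{O(s^3)}$. If $m\ge2^{CN^4}$ with $C$ large enough, we obtain a frame for the whole program with more than $p$ regular points.

Let $f$ be the output, and let $z$ be regular. Since $f(z,\eta(z))\approx y_z$ is finite, equations A.4 and A.5 give a standard holomorphic function $\Phi$ near $z$ with

$$f(\zeta,\xi(z))\approx\Phi(\operatorname{st}\zeta),\qquad\Phi(z)=y_z.$$

By lemma 2(a), $y_z$ is definable from $z$ and $\operatorname{st}K$. The targets at the regular points therefore have rank at most $p$ over $Z$. There are more than $p$ of them, so $y$ lies in a nowhere dense set that is $\mathcal R_0$-definable from $Z$. There are countably many such sets, and each is null. Hence $V_N(Z)$ is null.

Finally, suppose that $y_z=\bar z_1$. By lemma 2(a), the infinitesimal $|f(z,\xi(z))-\bar z_1|$ is zero or is bounded by an infinitesimal $ce^{\beta\cdot\xi(z)}$ with $c\in K_{>0}$. By lemma 2(b) and overspill, $|f(\zeta,\xi(z))-\bar\zeta_1|$ obeys the same bound on a standard ball about $z$. Then $\Phi(\zeta)=\bar\zeta_1$ on that ball, which is impossible for a holomorphic function. ∎

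**Proof of Theorem 2.** As $M\to\infty$, each of

$$2e^{-M}\sinh(u+M),\qquad\tfrac12e^{2M}\bigl(1+\tanh(u/2-M)\bigr),\qquad e^{-M}\exp\frac1{1/M-u/M^2}$$

tends to $e^u$ locally uniformly. Also, $\sinh u=-i\sin(iu)$ and $\tanh u=-i\tan(iu)$. On a finite set, an exponential neuron can therefore be replaced by one neuron of the given type, with arbitrarily small error. So we may work with exponential neurons. Write the inputs as $z^1,\dots,z^m$.

(a) Fix nonzero targets $y_j\in\mathbb Q(i)$ and a rational $\varepsilon>0$. The configurations on which two exponential neurons attain error less than $\varepsilon$ form an open set.

To see that it is dense, take $m$ disjoint balls and choose $a$ with $\operatorname{Re}(z_1+a)>1$ on all of them. For large $M$, the image of each ball under $e^{M(z_1+a)}$ contains an annulus $R\le|u|\le2R$ with $R\ge e^M$. This annulus contains a logarithm of $y_j$. So $\exp(\exp(M(z_1+a)))$ takes the value $y_j$ in the $j$th ball, for every $j$.

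Intersecting over all the targets and all $\varepsilon$ proves (a).

(b) Suppose that $u_1,\dots,u_m$ are real and linearly independent over $\mathbb Q$. By Kronecker's theorem, the vectors $(e^{itu_j})_j$, $t\in\mathbb R$, are dense in the torus. Every number of modulus at most $2$ is a sum of two numbers of modulus $1$. Hence the vectors

$$\bigl(R(e^{itu_j}+e^{it'u_j})\bigr)_{j\le m},\qquad R,t,t'\in\mathbb R, \tag{A.9}$$

are dense in $\mathbb C^m$.

For a rational configuration, choose $w\in\mathbb Z[i]^n$ so that the numbers $w\cdot z^j$ are Gaussian integers with distinct real parts $k_j$. One neuron computes $u_j=e^{2\pi w\cdot z^j}=e^{2\pi k_j}$. These numbers are linearly independent over $\mathbb Q$, because $e^\pi$ is transcendental by Gelfond's theorem. Equation A.9 uses two more neurons.

(c) Let $x_1,\dots,x_m$ be distinct real numbers. The numbers $e^{\lambda x_j}$ are linearly independent over $\mathbb Q$ for all but countably many real $\lambda$, since a nonzero exponential sum has isolated zeros. By equation A.9, three more neurons therefore suffice once a sequence of networks converges on $Z$ to distinct real values.

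Choose $w$ so that the numbers $\operatorname{Im}(w\cdot z^j)$ are distinct. Let $E(z)=\exp(tw\cdot z+i\phi)$, with $t$ uniform on $[0,T]$ and $\phi$ independently uniform on $[0,2\pi]$. Almost surely, $\operatorname{Re}E$ does not vanish on $Z$. For two given inputs, its signs agree with probability tending to $1/2$ as $T\to\infty$.

Put $b=\lceil2\log_2m\rceil$. Since $\binom m22^{-b}<1/2$, there are functions $E_1,\dots,E_b$ of this kind whose signs distinguish all the inputs.

By Dirichlet's approximation theorem, there is a sequence $M\to\infty$ along which all the numbers $M\operatorname{Im}E_k(z^j)$ tend to $0$ modulo $2\pi$. Along it, $\exp(-\exp(ME_k(z^j)))$ tends to $1$ if $\operatorname{Re}E_k(z^j)<0$ and to $0$ otherwise. The sum of these expressions with weights $2^k$ uses $3b$ neurons and converges to distinct integers. ∎

**Proof of Theorem 3.** Up to affine changes of argument and value, each inverse function agrees off its cuts with $\operatorname{arcsinh}$ or $\operatorname{arctanh}$. Choose a complex affine function $\ell$ whose real parts on $Z$ are positive and distinct. Let $M\to\infty$ along a sequence for which $M\operatorname{Im}\ell(z)\to0$ modulo $2\pi$ at every input. Then, on $Z$,

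$$\frac1M\operatorname{arcsinh}\bigl(e^{M\ell}\bigr)\to\operatorname{Re}\ell,\qquad\frac2M\operatorname{arctanh}\bigl(1-e^{-M\ell}\bigr)\to\operatorname{Re}\ell.$$

In either case, two neurons converge to distinct real values. Three exponential neurons complete the construction, as in theorem 2(c).

For large $M$, the arguments of the inverse function avoid its cuts, so it is continuous at those arguments. The four exponential neurons can therefore be replaced by neurons of the given single-valued type. ∎

## References

Baum, E. B. (1988). On the capabilities of multilayer perceptrons. *Journal of Complexity, 4*, 193–215.

Bovdi, V., & Pál, A. (2026). *Proofs of strong forms of the Bovdi–Geche universality conjecture and a complex analogue.* arXiv:2610.35645.

Gabrielov, A., & Vorobjov, N. (2004). Complexity of computations with Pfaffian and Noetherian functions. In *Normal forms, bifurcations and finiteness problems in differential equations* (pp. 211–250). Dordrecht: Kluwer.

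Hayman, W. K. (1994). *Multivalent functions* (2nd ed.). Cambridge: Cambridge University Press.

Karpinski, M., & Macintyre, A. (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *Journal of Computer and System Sciences, 54*, 169–176.

Khovanskii, A. G. (1991). *Fewnomials.* Providence, RI: American Mathematical Society.

Kim, T., & Adalı, T. (2003). Approximation by fully complex multilayer perceptrons. *Neural Computation, 15*, 1641–1666.

Madden, L. (2024). *Interpolation with deep neural networks with non-polynomial activations: Necessary and sufficient numbers of neurons.* arXiv:2405.13738.

Madden, L., & Thrampoulidis, C. (2023). *Memory capacity of two layer neural networks with smooth activations.* arXiv:2308.02001.

Rosenlicht, M. (1987). Growth properties of functions in Hardy fields. *Transactions of the American Mathematical Society, 299*, 261–272.

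Sontag, E. D. (1997). Shattering all sets of k points in "general position" requires (k−1)/2 parameters. *Neural Computation, 9*, 337–348.

van den Dries, L. (1997). T-convexity and tame extensions II. *Journal of Symbolic Logic, 62*, 14–34.

van den Dries, L. (1998). *Tame topology and o-minimal structures.* Cambridge: Cambridge University Press.

van den Dries, L., & Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Mathematical Journal, 84*, 497–540.

Voigtlaender, F. (2023). The universal approximation theorem for complex-valued neural networks. *Applied and Computational Harmonic Analysis, 64*, 33–61.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society, 9*, 1051–1094.

Yarotsky, D. (2021). Elementary superexpressive activations. In *Proceedings of the 38th International Conference on Machine Learning.* arXiv:2102.10911.

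Yarotsky, D. (2023). Structure of universal formulas. In *Advances in Neural Information Processing Systems, 36.* arXiv:2311.03910.

Yomdin, Y., & Comte, G. (2004). *Tame geometry with application in smooth analysis.* Berlin: Springer.
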